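# KERNEL Q-LEARNING FOR DISCRETE-TIME STOCHASTIC CONTROL: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

Borkar's theorem on Q-learning with compact state and action spaces asserts almost sure convergence when the smoothing kernel narrows sufficiently slowly. We show that it is false as printed, even for bounded iterates. We prove it under the original hypotheses once one argument in the update is changed, and for the unchanged update with suitably reduced step sizes. Both results follow from a single elementary inequality, which gives boundedness and convergence together.

## 1. INTRODUCTION

Q-learning estimates the solution $Q^*$ of a dynamic programming equation from observed transitions. When states and actions vary continuously, each observation must inform the estimate at points that were not visited. Following Baker [1], Borkar [3] spreads each correction by a kernel that slowly concentrates to a point mass. His main result has two parts: bounded iterates converge uniformly to $Q^*$ almost surely [3, Theorem 5.1], and the iterates are bounded [3, Lemma 6.3]. The argument uses differential equations in function space, Hilbert-space martingales, Sobolev embedding, two-timescale analysis, and a separate scaling proof of stability.

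The printed statement cannot be proved, because both parts fail. With independent uniform samples and Fejér kernels, the algorithm essentially computes Fourier partial sums of the cost, and these need not converge. We therefore prove the following three statements, each for arbitrary kernels and for the control problems and fair control processes of [3].

- The theorem holds if the correction at a point subtracts the current estimate *at that point*, in place of the estimate at the sampled point.
- The original iterates converge exactly when they are bounded and equicontinuous.
- The original iterates converge, with no such assumption, for a suitable deterministic reduction of the step sizes.

The proof cuts time into short blocks and shows that the error contracts across each block, up to a negligible term. Its only probabilistic tools are the convergence of real $L^2$-bounded martingales and the Borel–Cantelli lemma.

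Several ingredients are known. The modified update has the form of Révész's regression estimator [6]. Multistate updates for Q-learning were analyzed by Szepesvári and Littman [7] and by Szepesvári and Smart [8]. The latter obtain almost sure convergence for a fixed approximation scheme, and convergence in probability to $Q^*$ for a variant. Barty, Girardeau, Roy, and Strugarek [2] treat kernel updates with continuous states and discrete actions. Carden [4] reaches any prescribed uniform accuracy by kernel regression. Wang [10,11] proves uniform convergence for a fixed kernel and a uniformly ergodic sampling chain, using the ODE method and covering arguments; the limit there solves a smoothed equation. We know of no later proof for vanishing kernel widths under the sampling assumption of [3].

We evaluate the noise only at $Q^*$, as do Szepesvári and Littman [7] and Wainwright [9]. Blocks of diminishing length are used by Qian, Xie, Liu, and Zhang [5]. The costs in the counterexample are Fejér's classical ones (Zygmund [12, Chap. VIII]).

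Section 2 describes the algorithm. Section 3 extracts the blocks from the assumption on the control process. Section 4 proves the deterministic inequality, and Section 5 deduces convergence. Section 6 contains the counterexample, which the convergence proof does not use. Section 7 discusses the scope of the results.

## 2. THE LEARNING ALGORITHM

Let the state space $S$ and the action space $U$ be compact subsets of Euclidean spaces. Write $K=S\times U$, and let $\|\cdot\|$ be the sup norm. Fix a cost $k\in C(K)$, a discount factor $\beta\in(0,1)$, and a weakly continuous transition kernel $p$. We observe a process $W_n=(X_n,Z_n)\in K$ such that $X_{n+1}$ has conditional law $p(W_n,\cdot)$ given $\mathcal F_n=\sigma(W_0,\dots,W_n)$. The function to be learned is the unique solution in $C(K)$ of

$$Q^*(w)=k(w)+\beta\int p(w,dy)\min_z Q^*(y,z).\tag{1}$$

As in [3], the step sizes $a(n)\in(0,1)$ and $b(n)>0$ satisfy

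$$\sum a(n)=\sum b(n)=\infty,\quad \sum a(n)^2<\infty,\quad \frac{a(n+1)}{a(n)}\to1,\quad b(n)=o(a(n)).\tag{2}$$

The kernel widths $e(n)>0$ are generated by

$$e(n+1)=e(n)+b(n)h(e(n)),\tag{3}$$

where $h$ is Lipschitz, $h(0)=0$, and $h<0$ on $(0,\infty)$. Thus $e(n)\downarrow0$.

The kernels $g_\epsilon(w,w')\ge0$ are jointly continuous on $(0,\infty)\times K^2$ and have integral one in $w'$. For each $f\in C(K)$, we require $\int g_\epsilon(\cdot,w')f(w')\,dw'\to f$ uniformly as $\epsilon\to0$. Continuity in $\epsilon$ and uniformity are implicit in [3], where they are used in the proof of Theorem 5.1 and in Eq. (11), respectively. We need no differentiability. These integral operators have norm one, so their convergence is uniform over the compact family $\{|\cdot-w|:w\in K\}$. Hence

$$\sigma(\epsilon):=\sup_w\int g_\epsilon(w,w')|w'-w|\,dw'\to0.\tag{4}$$

Fix $Q^0\in C(K)$ and put

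$$\alpha_n(w)=a(n)g_{e(n)}(w,W_n),\qquad Y_n=k(W_n)+\beta\min_zQ^n(X_{n+1},z).$$

The algorithm of [3] is

$$Q^{n+1}(w)=Q^n(w)+\alpha_n(w)\bigl(Y_n-Q^n(W_n)\bigr),\tag{5}$$

and the modified algorithm is

$$Q^{n+1}(w)=Q^n(w)+\alpha_n(w)\bigl(Y_n-Q^n(w)\bigr).\tag{6}$$

On a finite space, with the Kronecker delta as kernel, both reduce to ordinary Q-learning.

We say that a statement holds *if $e(n)\to0$ sufficiently slowly* when there is a deterministic positive sequence $\bar e(n)\to0$ such that it holds whenever $e(n)\ge\bar e(n)$ for all large $n$. The control problem and the process $\{W_n\}$ are given first.

Every small enough $h$ meets such a requirement. Indeed, choose a nondecreasing Lipschitz function $h_0$, positive on $(0,\infty)$, with

$$h_0(x)\le \frac{x}{2\sup_i b(i)},\qquad h_0(4\bar e(n))\sum_{i<n}b(i)\le\bar e(n)\quad\text{for all }n.$$

This is possible because only finitely many $\bar e(n)$ exceed any positive number. If $|h|\le h_0$ on $(0,e(0)]$, then $e(n+1)\ge e(n)/2$. Considering the first entry into $(0,x]$ gives $e(n)\ge x/2-h_0(x)\sum_{i<n}b(i)$ for $0<x<e(0)$. Now take $x=4\bar e(n)$.

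## 3. THE CONTROL PROCESS

For a finite interval $I$ of integers, let $s(I)=\sum_{i\in I}a(i)$. Let $I(m,j)$ be the shortest interval starting at $m$ with $s(I)\ge1/j$. Write $\langle y_i\rangle_{m,j}$ for the average of $y_i$ over $I(m,j)$ with weights proportional to $a(i)$.

Our assumption on the control is that there are constants $0<c\le C$ such that, a.s., for all $j\ge1$ and all nonnegative $f\in C(K)$,

$$c\int f\le\liminf_{m\to\infty}\langle f(W_i)\rangle_{m,j}\le\limsup_{m\to\infty}\langle f(W_i)\rangle_{m,j}\le C\int f.\tag{7}$$

Every control that is *fair* in the sense of [3] satisfies (7). To see this, recall that [3] sets $\mu_t=\delta_{W_n}$ on $[t(n),t(n+1))$, where $t(n)=a(1)+\dots+a(n)$. The shifts $\mu_{t+\cdot}$ lie in a compact metrizable space on which $\mu\mapsto\int_0^{1/j}\int f\,d\mu_y\,dy$ is continuous. Fairness implies that, a.s., all their limit points consist of measures with densities between two fixed positive constants. Passing to convergent subsequences gives (7). The endpoints and the shift of index do not matter, since $a(n)\to0$ and $a(n+1)/a(n)\to1$.

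The only noise we need to control is

$$\xi_n=k(W_n)+\beta\min_zQ^*(X_{n+1},z)-Q^*(W_n).$$

By (1), this is a bounded real martingale difference sequence. It does not involve the iterates.

Call an interval $I$ *$(s,\rho)$-balanced* if, for every $w\in K$,

$$\frac{cs}2\le\sum_{i\in I}\alpha_i(w)\le2Cs,\qquad
\sum_{i\in I}\alpha_i(w)|W_i-w|\le\rho s,\qquad
\Bigl|\sum_{i\in I}\alpha_i(w)\xi_i\Bigr|\le\rho s.\tag{8}$$

Thus every point receives weight of order $s$, the weight comes from nearby samples, and the noise nearly cancels.

**LEMMA 3.1:** *If $e(n)\to0$ sufficiently slowly, there are deterministic intervals $I_l=[n_l,n_{l+1})$ with $s_l=s(I_l)\to0$, and deterministic numbers $\rho_l\to0$, such that a.s. $I_l$ is $(s_l,\rho_l)$-balanced for all large $l$.*

**PROOF:** The functions $g_\epsilon(w,\cdot)$ and $g_\epsilon(w,\cdot)|\cdot-w|$, for $w\in K$ and $1/j\le\epsilon\le1$, form a compact set $G_j\subset C(K)$. Call $m$ *$j$-good* if, for all $f\in G_j$,

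$$c\int f-\frac1j\le\langle f(W_i)\rangle_{m,j}\le C\int f+\frac1j,\qquad
|\langle f(W_i)\xi_i\rangle_{m,j}|\le\frac1j.$$

For each $f$, the series $\sum a(i)f(W_i)\xi_i$ converges a.s., since its partial sums form an $L^2$-bounded martingale. So $\langle f(W_i)\xi_i\rangle_{m,j}\to0$ as $m\to\infty$. Apply this and (7) to a sufficiently fine finite net of $G_j$. The displayed quantities are Lipschitz in $f$, uniformly in $m$, so a.s. all large $m$ are $j$-good.

Choose integers $\nu_1<\nu_2<\cdots$ such that:

(a) with probability at least $1-2^{-j}$, every $m\ge\nu_j$ is $j$-good;

(b) for $m\ge\nu_j$, we have $\|g_\epsilon-g_{\epsilon'}\|\le1/j$ whenever $1/j\le\epsilon\le1$ and $|\epsilon'-\epsilon|\le\sum_{i\in I(m,j)}b(i)$.

Condition (b) can be met by uniform continuity, because $b(i)=o(a(i))$ makes the last sum tend to zero as $m\to\infty$.

For $m\ge\nu_1$, put $j(m)=\max\{j:\nu_j\le m\}$ and $\bar e(m)=1/j(m)$. Starting from $n_1=\nu_1$, define successively $I_l=I(n_l,j(n_l))$. Then $s_l\to0$. By (a) and Borel–Cantelli, a.s. $n_l$ is $j(n_l)$-good for all large $l$.

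Suppose that $e(n)\ge\bar e(n)$ eventually. Take $l$ large, and write $j=j(n_l)$ and $\epsilon=e(n_l)\in[1/j,1]$. Since eventually $|h(e(i))|\le1$, (3) and (b) give $\|g_{e(i)}-g_\epsilon\|\le1/j$ on $I_l$. Replacing $g_{e(i)}$ by $g_\epsilon$ therefore changes each sum in (8) by $O(s_l/j)$, with a deterministic constant. Goodness now gives (8) with $\rho_l=C\sigma(\epsilon)+O(1/j)$, which tends to zero by (4). ■

## 4. AN ASSOCIATED INEQUALITY

Put $\Delta^n=Q^n-Q^*$ and

$$\theta_n=\beta\Bigl(\min_zQ^n(X_{n+1},z)-\min_zQ^*(X_{n+1},z)\Bigr).$$

Then $|\theta_n|\le\beta\|\Delta^n\|$ and $Y_n=Q^*(W_n)+\xi_n+\theta_n$. Both algorithms can thus be written as

$$\Delta^{n+1}(w)=\Delta^n(w)+\alpha_n(w)\bigl[\theta_n-\Delta^n(w)+\xi_n+R_n(W_n)-R_n(w)\bigr],\tag{9}$$

where $R_n=Q^*-Q^n$ for (5) and $R_n=Q^*$ for (6). The next lemma concerns a single sample path and allows any weights $\alpha_n\ge0$.

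**LEMMA 4.1:** *Suppose that $I_l=[n_l,n_{l+1})$ is $(s_l,\rho_l)$-balanced for all large $l$, where $s_l\to0$, $\rho_l\to0$, and $\sum s_l=\infty$. Put $D_l=\|\Delta^{n_l}\|$. Then*

$$H_l:=\max_{n_l\le n\le n_{l+1}}\|Q^n-Q^{n_l}\|=O(s_l)(1+D_l).\tag{10}$$

*If also*

$$\sup_w\sum_{i\in I_l}\alpha_i(w)|R_i(W_i)-R_i(w)|=o(s_l)(1+D_l),\tag{11}$$

*then $\|\Delta^n\|\to0$.*

**PROOF:** The bracket in (9) has absolute value at most $B(1+\|\Delta^n\|)$ for a constant $B$. Hence $H_l\le2CBs_l(1+D_l+H_l)$ for large $l$, which gives (10).

Fix $w$ and let $A=\sum_{i\in I_l}\alpha_i(w)$. For large $l$ we have $cs_l/2\le A\le2Cs_l\le1$. Summing (9) over $I_l$ gives, uniformly in $w$,

$$|\Delta^{n_{l+1}}(w)|\le(1-A)D_l+\beta AD_l+2AH_l+\rho_ls_l+o(s_l)(1+D_l).$$

With $\kappa=(1-\beta)c/2$, it follows that

$$D_{l+1}\le(1-\kappa s_l)D_l+o(s_l)(1+D_l).$$

For any $\delta>0$, the last term is eventually at most $\kappa s_l(\delta+D_l)/2$, and then

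$$D_{l+1}-\delta\le(1-\kappa s_l/2)(D_l-\delta).$$

Since $\sum s_l=\infty$, we get $\limsup D_l\le\delta$. Thus $D_l\to0$, and (10) covers the intermediate times. ■

## 5. CONVERGENCE OF THE ALGORITHM

**THEOREM 5.1:** *Assume the conditions of Section 2, and let the control be fair or, more generally, satisfy (7). If $e(n)\to0$ sufficiently slowly, the following hold.*

*(i) The iterates (6) converge uniformly to $Q^*$ a.s.*

*(ii) Almost surely, the iterates (5) converge uniformly to $Q^*$ if and only if they are bounded and equicontinuous.*

*(iii) There are deterministic steps $0<\tilde a(n)\le a(n)$ with $\sum\tilde a(n)=\infty$ such that the iterates (5), run with steps $\tilde a(n)$ and the same samples and widths, converge uniformly to $Q^*$ a.s.*

**PROOF:** By Lemmas 3.1 and 4.1, the task is to check (11). Given a bounded equicontinuous family and $\delta>0$, there is an $L$ such that each member $f$ satisfies $|f(w')-f(w)|\le\delta+L|w'-w|$. For members $f_i$ and an $(s,\rho)$-balanced interval $I$, therefore,

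$$\sum_{i\in I}\alpha_i(w)|f_i(W_i)-f_i(w)|\le(2C\delta+L\rho)s.\tag{12}$$

As $\delta$ is arbitrary, (11) holds whenever $\{R_n\}$ is bounded and equicontinuous. This proves (i), where $R_n=Q^*$, and sufficiency in (ii). Necessity holds for every uniformly convergent sequence in $C(K)$.

For (iii), we group the intervals $I_l$ into stages $J_r=[m_r,m_{r+1})$, with $m_1=n_1$. Set $\tilde a(n)=a(n)$ for $n<m_1$, and

$$\tilde a(n)=\frac{a(n)}{r\,s(J_r)},\qquad n\in J_r.$$

The stages are chosen inductively. Once $m_1,\dots,m_r$ are fixed, $Q^{m_r}$ is a continuous function of $(W_0,\dots,W_{m_r})$, so it ranges over a deterministic compact subset of $C(K)$. Let $L_r$ be the constant $L$ for this set and $\delta=1/r$. Choose $m_{r+1}$ so large that $s(J_r)\ge1$ and that $L_r\rho_l\le1/r$ whenever $n_l\ge m_{r+1}$.

Adding the inequalities (8) and rescaling shows that, for the new weights, $J_r$ is a.s. eventually $(1/r,\tilde\rho_r)$-balanced, where $\tilde\rho_r=\max\{\rho_l:I_l\subset J_r\}\to0$. Apply Lemma 4.1 to the stages. From (10) and $D_r\le D_{r+1}+H_r$, we obtain $H_r+H_{r+1}=o(1)(1+D_{r+1})$. For $i\in J_{r+1}$, write

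$$R_i=Q^*-Q^{m_r}-(Q^i-Q^{m_r}).$$

By (12), the first term contributes $o(1/r)$ to the sum in (11), and the second at most $(2C+1)/r^2$. The third contributes at most $4C(H_r+H_{r+1})/r$. Thus (11) holds for the stages, and (iii) follows. ■

## 6. DIVERGENCE OF ITERATES

We now show that a correction to [3] is necessary. Let $S=U=[0,1]$, let $p(w,dy)=dy$, and let the $W_n$ be independent and uniform on $K$. Every Markov control gives an ergodic chain with invariant density $1$. The control is fair, because $\sum a(n+1)(f(W_n)-\int f)$ converges a.s. for each $f\in C(K)$.

Let $\phi_0=1$ and $\phi_q(u)=\sqrt2\cos\pi qu$ for $q\ge1$. For a pair $j=(j_1,j_2)$ of nonnegative integers, put $\phi_j(x,u)=\phi_{j_1}(x)\phi_{j_2}(u)$ and $\hat f(j)=\int f\phi_j$. Define

$$g_\epsilon(w,w')=\sum_j\lambda_j(\epsilon)\phi_j(w)\phi_j(w'),\qquad
\lambda_j(\epsilon)=(1-j_1\epsilon)_+(1-j_2\epsilon)_+.\tag{13}$$

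This is a product of two factors of the form $\frac12[\Phi(u-u')+\Phi(u+u')]$, where $\Phi(y)=1+2\sum_{q\ge1}(1-q\epsilon)_+\cos\pi qy$. The function $\Phi$ is a Fejér kernel or a convex combination of two consecutive ones. So $g_\epsilon$ is smooth and nonnegative, and it meets the requirements of Section 2 and of [3].

Take $Q^0=0$, any $\beta\in(0,1)$, and any steps satisfying (2). Suppose that $e(n)\downarrow0$ and

$$\sum a(n)^2e(n)^{-6}<\infty,\qquad e(n+1)^{-2}-e(n)^{-2}=o(a(n)).\tag{14}$$

Both conditions hold for every small enough $h$. The first holds by the last paragraph of Section 2, since $\sum a(n)^2\bar e(n)^{-6}<\infty$ for some $\bar e(n)\to0$. The second holds if $|h(x)|\le x^3$ for small $x>0$.

For the iterates (5), write $\bar Q^n=\int Q^n$ and $M_n=1+\max_{i\le n}\|Q^i\|$. Define the deterministic quantities

$$\Pi_n(j)=\prod_{i<n}\bigl(1-a(i)\lambda_j(e(i))\bigr),\qquad
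P_n=\sum_{j\ne0}(1-\Pi_n(j))\hat k(j)\phi_j.$$

**LEMMA 6.1:** *For every $k\in C(K)$, a.s. $\|Q^n-\bar Q^n-P_n\|=o(M_n)$.*

**PROOF:** Fix $j\ne0$ and put $|j|=\max(j_1,j_2)$. The constants below do not depend on $j$. With $Q^{-1}=0$ and $M_{-1}=1$, set

$$\zeta_n=\frac{\phi_j(W_n)(Y_n-Q^n(W_n))-\hat k(j)+\hat Q^n(j)}{M_{n-1}}.$$

Define $\zeta_n'$ by replacing $Q^n$ with $Q^{n-1}$ throughout the numerator, including in $Y_n$. Then $\zeta_n'$ is uniformly bounded and $\mathcal F_{n+1}$-measurable. The triple $(X_n,Z_n,X_{n+1})$ is uniform and independent of $\mathcal F_{n-1}$, and $\int\phi_j=0$, so $E[\zeta_n'\mid\mathcal F_{n-1}]=0$. The even terms and the odd terms therefore each form a martingale difference sequence. Since $\|g_{e(n)}\|=O(e(n)^{-2})$, we also have

$$|\zeta_n-\zeta'_n|=O\bigl(\|Q^n-Q^{n-1}\|/M_{n-1}\bigr)=O\bigl(a(n)e(n)^{-2}\bigr).$$

Hence $\sum a(n)\zeta_n$ converges a.s.

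Let $m$ be the first index with $e(m)<1/|j|$, and put $T_j=\sup_{m\le n\le n'}|\sum_{i=n}^{n'}a(i)\zeta_i|$. Doob's $L^2$ inequality and (14) give

$$E[T_j]=O\Bigl(\Bigl(\sum_{n\ge m}a(n)^2\Bigr)^{1/2}+\sum_{n\ge m}a(n)^2e(n)^{-2}\Bigr)=O(|j|^{-3}).$$

Thus $\sum_{j\ne0}T_j<\infty$ a.s.

By (5) and (13),

$$\hat Q^{n+1}(j)=\hat Q^n(j)+a(n)\lambda_j(e(n))\bigl(\hat k(j)-\hat Q^n(j)+M_{n-1}\zeta_n\bigr).$$

Solving this recursion yields

$$\frac{\hat Q^n(j)-(1-\Pi_n(j))\hat k(j)}{M_n}
=\sum_{i=m}^{n-1}\Bigl[\lambda_j(e(i))\frac{M_{i-1}}{M_n}\frac{\Pi_n(j)}{\Pi_{i+1}(j)}\Bigr]a(i)\zeta_i.$$

The bracketed weights lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts bounds the absolute value of the sum by $T_j$. For fixed $i$ the weight tends to zero, because $\Pi_n(j)\to0$. Summation by parts on the tails of the convergent series $\sum a(i)\zeta_i$ then shows that the sum tends to zero. Since $\|\phi_j\|\le2$, dominated convergence over $j$ completes the proof. ■

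**THEOREM 6.1:** *There are two continuous costs such that the following holds for all steps and widths as above. For the first cost, the iterates (5) are a.s. bounded and a.s. fail to converge to $Q^*$, even pointwise. For the second, they are a.s. unbounded.*

**PROOF:** The partial sums of $\sum_r r^{-1}\sin\pi ru$ are uniformly bounded [12]. So are Fejér's polynomials

$$\Psi_N(u)=\sum_{r=1}^N\frac{\cos\pi(2N-r)u-\cos\pi(2N+r)u}{r}
=2\sin(2\pi Nu)\sum_{r=1}^N\frac{\sin\pi ru}{r}.$$

Let $N_l=2^{l^3}$ and $\Lambda_l=\sum_{r\le N_l}1/r\ge l^3\log2$. Set

$$k(x,u)=\sum_{l\ge1}\frac{\gamma_l}{\Lambda_l}\Psi_{N_l}(u),$$

with $\gamma_l=1$ for the first cost and $\gamma_l=l$ for the second. In both cases the series converges uniformly, and its terms occupy disjoint ranges of frequencies. Moreover, $k(x,0)=0=\int k$, and $Q^*-k$ is constant.

The function $P_n$ is obtained from the cosine series of $k$ by multiplying frequency $q$ by $t_n(q)=1-\Pi_n((0,q))$. These multipliers lie in $[0,1]$, are nonincreasing in $q$, and vanish for large $q$.

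Take $N=N_l$ with $l$ large, and let $n$ be the first index with $1/e(n)\ge2N$. Then $t_n(q)=0$ for $q\ge2N$. Consider the indices $i<n$ with $1/e(i)\ge2N-\frac12$. Across these steps $e(i)^{-2}$ increases by at least $N$, so by (14) their total step size, divided by $N$, tends to infinity with $l$. Each has $1-(2N-1)e(i)\ge1/(4N)$. It follows that $t_n(2N-1)\to1$. At $u=0$, the terms of $k$ before the $l$th contribute nonnegatively to $P_n$, because $t_n$ is nonincreasing. Hence, along these times,

$$P_n(x,0)\ge(1-o(1))\gamma_l.\tag{15}$$

For the second cost, $\{P_n\}$ is therefore unbounded. By Lemma 6.1, so is $\{Q^n\}$, a.s.

For the first cost, the partial sums of the cosine series are uniformly bounded: the complete terms $\Psi_{N_l}/\Lambda_l$ have summable norms, and an incomplete one has norm at most $2$. Summation by parts gives $\sup_n\|P_n\|<\infty$, so $\|Q^n-\bar Q^n\|\le O(1)+o(M_n)$. Integrating (5) gives

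$$|\bar Q^{n+1}|\le\bigl(1-(1-\beta)a(n)\bigr)|\bar Q^n|+a(n)\bigl(\|k\|+2\|Q^n-\bar Q^n\|\bigr).$$

By induction, $(1-\beta)|\bar Q^n|\le\|k\|+2\max_{i\le n}\|Q^i-\bar Q^i\|$. Thus $M_n\le O(1)+o(M_n)$, and the iterates are bounded.

Lemma 6.1 now gives $\|Q^n-\bar Q^n-P_n\|\to0$. If $Q^n\to Q^*$ pointwise, bounded convergence would imply $P_n(x,0)\to Q^*(x,0)-\int Q^*=0$. This contradicts (15). ■

The first cost refutes Theorem 5.1 of [3], and the second refutes Lemma 6.3 there. The gap lies in the passage from Eq. (11) of [3] to its Lemma 4.3 and the later uses of that lemma. Smoothing converges to the identity on each fixed continuous function, but not uniformly on bounded subsets of $C(K)$. The argument needs uniformity along the iterates. Equicontinuity supplies it, as in our Theorem 5.1(ii).

## 7. CONCLUDING REMARKS

1. The printed result cannot in general be rescued by a special choice among the schedules it permits. The slowness condition in [3] is $\sum a(n)^2f(e(n))^2<\infty$, where $f$ bounds derivatives of the kernel. For (13), whose first derivatives have order $\epsilon^{-3}$, this implies the first condition in (14). Now index the same family as $g_{\psi(\epsilon)}$, with $\psi(\epsilon)=(\log(3+1/\epsilon))^{-1/2}$. The second condition in (14) holds automatically for the widths $\psi(e(n))$, since $\log e(n)$ has increments $O(b(n))$. For this family, every schedule meeting the conditions of [3] fails. Theorem 5.1(iii) escapes this because the reduced steps are not required to satisfy the last two conditions in (2).

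2. The threshold $\bar e(n)$ must depend on the control process, because fairness carries no rate. Take $S=U=[0,1]$, independent uniform states, $e(0)\le\frac12$, and kernels that vanish when $|w-w'|\ge\epsilon$. Independent actions $Z_n$, uniform on $[e(n),1]$, are fair, yet neither algorithm ever changes $Q^n(x,0)$.

3. If actions are computed from the iterates, the law of $\{W_n\}$ may vary with the tuning. Our construction depends on that law only through the integers $\nu_j$ of Lemma 3.1. It applies to any family of controls for which these integers can be chosen in common.
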